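# Sharp Depth–Cutoff Rates for Gauge-Equivariant Intrinsic Neural Operators on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauge-equivariant intrinsic neural operators (GINO) act on a single 1-form through truncated spectral multipliers, scalar gates and radial nonlinearities. Cheng proved that one spectral layer with cutoff $\Lambda$ approximates the Hodge resolvent from $H^{s-1+\gamma}$ to $H^{s+1}$ with error $O((1+\Lambda)^{-\gamma/2})$, plus a multiplier error. We determine the optimal error of the full depth-$L$ architecture on every closed manifold of dimension $d\ge2$. From a finite critical cutoff onward, it has exact order $L^{-\gamma/d}(1+\Lambda)^{-\gamma/2}$, uniformly in $L$ and $\Lambda$. Linear networks attain this order without additional channels. Below the critical cutoff, linear networks do not converge when $s+1>d/2$. We also prove that the gain comes entirely from the spatial variation of the gates: with constant gates the exact order is $(1+\Lambda)^{-\gamma/2}$, whatever the depth and the nonlinearities.

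## 1. Introduction

Neural operators are used as surrogates for the solution maps of partial differential equations. Many of them obtain their nonlocality from the low eigenmodes of a Laplace-type operator. On a curved manifold these modes must be computed, so the spectral cutoff is a major part of the cost. It is therefore natural to ask how accurate a network can be when its cutoff is prescribed.

For differential 1-forms, Cheng (2026) introduced the GINO architecture and studied the resolvent $\mathcal S=(\Delta+\alpha I)^{-1}$ of the Hodge Laplacian. The Main Approximation Theorem in Section 4.5 of that paper states that

$$
\|\mathcal S-m(\Delta)\Pi_{\le\Lambda}\|_{H^{s-1+\gamma}\to H^{s+1}}
\le C_\alpha(1+\Lambda)^{-\gamma/2}+(1+\Lambda)\sup_{0\le\lambda\le\Lambda}\Big|m(\lambda)-\frac1{\lambda+\alpha}\Big|. \tag{1.1}
$$

This concerns one linear layer without a gate. It leaves open whether the deep architecture can reduce the first term, the truncation bias.

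Several results bear on this question. On the torus, rates for Fourier neural operators are obtained by emulating spectral methods with a growing cutoff (Kovachki et al., 2021; Chandramoorthy et al., 2026). Lanthaler et al. (2023) proved that a single mode suffices for universality if the number of channels is unbounded. They also noted that universality requires positional information. For matrices, depth compensates for rank when each factor is a multiple of the identity plus a freely chosen low-rank matrix (Chen et al., 2026). Products of diagonal and unrestricted circulant matrices are likewise expressive (Huhtanen and Perämäki, 2015; Araujo et al., 2019). GINO has much less freedom. It has one channel, its low-rank part is a scalar function of one fixed operator, its gates cannot rotate the fibers, and the manifold has no translations.

In this work we show that the best error of a depth-$L$ GINO is nevertheless of order

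$$L^{-\gamma/d}(1+\Lambda)^{-\gamma/2}.$$

Theorem 6.1 establishes that: (i) this order is attained, and cannot be improved, for all $L$ and all $\Lambda$ from a critical cutoff $\Lambda_*$ onward; (ii) with constant gates, depth and nonlinearity do not improve the order in (1.1) on any manifold; and (iii) the threshold $\Lambda_*$ is exact for linear networks when $s+1>d/2$. On flat tori $\Lambda_*=0$, so the harmonic forms alone suffice for convergence at the optimal rate in $L$.

The proofs build on earlier ideas. Storing intermediate values in registers follows Kidger and Lyons (2020), although our registers must fit inside the input channel. Modulation is used to reach Fourier modes in Kovachki et al. (2021), and our parametrix is related to the Euclidean expansions of Gröchenig (2009) and Escande and Weiss (2016). The antipodal argument in Proposition 5.2 is the method of DeVore et al. (1989). Proposition 5.3 is in the spirit of the smooth Hobby–Rice theorem of Lazarev and Lieb (2013), but it requires orthogonality for all radial nonlinearities at once, with derivative bounds of the optimal order.

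## 2. Problem Setup and Target Operator

### 2.1 Geometric and Functional-Analytic Setting

Throughout, $(\mathcal M,g)$ is a smooth, closed, connected, oriented Riemannian manifold of dimension $d\ge2$, and $\Delta=\nabla^*\nabla+\mathrm{Ric}$ is the Hodge Laplacian on real 1-forms. Fix $\alpha>0$, $s\in\mathbb R$ and $\gamma>0$, and put

$$\mathcal L=\Delta+\alpha I,\qquad \mathcal S=\mathcal L^{-1},\qquad s_0=s-1+\gamma .$$

We write $\|u\|_t=\|(1+\Delta)^{t/2}u\|_{L^2}$ for the $H^t$ norm and $\|A\|_{t\to t'}$ for operator norms. The $L^2$ pairing is $\langle\cdot,\cdot\rangle$ and the pointwise pairing is $\langle\cdot,\cdot\rangle_g$. By Hölder's inequality, $\|u\|_t$ is log-convex in $t$.

Let $V_\Lambda$ be the span of the eigenforms with eigenvalue at most $\Lambda$, and let $\Pi_{\le\Lambda}$ be the orthogonal projector onto it. Weyl's law gives

$$\dim V_\Lambda\le C(1+\Lambda)^{d/2}. \tag{2.1}$$

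Constants $c,C>0$ may depend on $\mathcal M,g,\alpha,s,\gamma$ and on the orders and exponents in the estimate at hand. They never depend on the depth or the cutoff.

### 2.2 The Architecture and the Approximation Objective

A *spectral layer* with cutoff $\Lambda\ge0$ is an operator $T=m(\Delta)\Pi_{\le\Lambda}$ with $m$ real-valued. As in Cheng (2026, Sections 3.4–3.5), a GINO of depth $L$ is a map $\Phi(f)=\omega_L$, where

$$\omega_0=f,\qquad \omega_{\ell+1}=\sigma_\ell(T_\ell\omega_\ell+b_\ell\omega_\ell),\qquad \sigma_\ell(\omega)=\rho_\ell(|\omega|_g)\,\omega. \tag{2.2}$$

The $T_\ell$ are spectral layers, the *gates* $b_\ell$ are fixed functions in $C^\infty(\mathcal M)$, and the $\rho_\ell:[0,\infty)\to\mathbb R$ are continuous. Each layer is an odd continuous map on the space of continuous 1-forms. Define

$$\operatorname{err}(\Phi)=\sup\{\|\mathcal Sf-\Phi(f)\|_{s+1}: f\text{ smooth},\ \|f\|_{s_0}\le1\}\in[0,\infty].$$

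For linear $\Phi$ this is the operator norm used in (1.1).

Let $\mathcal E(L,\Lambda)$ be the infimum of $\operatorname{err}$ over all networks (2.2). Let $\mathcal E^{\rm lin}(L,\Lambda)$ be the infimum over the set $\mathcal N_L$ of *linear* networks, those with all $\rho_\ell\equiv1$. Let $\mathcal E^{\rm const}(L,\Lambda)$ be the infimum over networks with constant gates and arbitrary $\rho_\ell$. The identity is a layer, so all three quantities are nonincreasing in $L$.

### 2.3 The Critical Cutoff

**Definition 2.1 (Complete cutoff).** A cutoff $\Lambda$ is *complete* if

- (a) the values of the forms in $V_\Lambda$ span $T_x^*\mathcal M$ at every point $x$, and
- (b) every smooth bundle endomorphism of $T^*\mathcal M$ that commutes with $\Pi_{\le\Lambda}$ and $\Delta\Pi_{\le\Lambda}$ also commutes with $\Delta$.

**Lemma 2.2 (Existence of the critical cutoff).** *The complete cutoffs form an interval $[\Lambda_*,\infty)$, where $\Lambda_*$ is an eigenvalue of $\Delta$. If $V_\Lambda$ realizes every 1-jet at every point, then $\Lambda\ge\Lambda_*$.*

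*Proof.* Every spectral layer is a polynomial in $\Pi_{\le\Lambda}$ and $\Delta\Pi_{\le\Lambda}$. Hence completeness depends only on $V_\Lambda$ and persists when $\Lambda$ increases.

For a bundle endomorphism $\Theta$, the commutator $[\Delta,\Theta]$ is a differential operator of order at most one. Under the hypothesis of (b) it annihilates $V_\Lambda$, so it is zero if $V_\Lambda$ realizes all 1-jets. The jet condition holds for large $\Lambda$, because finite combinations of eigenforms are dense in $C^1$, spanning is an open condition, and $\mathcal M$ is compact. ∎

### 2.4 Local Structure of Spectral Multipliers

In a chart, $\operatorname{Op}(q)=q(x,D)$ is the standard quantization of a matrix-valued symbol, and $|\xi|_x$ is the length of $\xi$ in the metric at $x$. We write $\chi\prec\chi'$ if $\chi'=1$ near $\operatorname{supp}\chi$.

We use the theorem of Calderón and Vaillancourt (1971) in its Sobolev form. If $|\partial^\beta_{x,\xi}q|\le A_\beta\langle\xi\rangle^r$ for all $\beta$, then the norm of $\operatorname{Op}(q):H^{t+r}\to H^t$ is at most a constant times the maximum of finitely many $A_\beta$.

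The next lemma is the usual semiclassical functional calculus (Burq et al., 2004, Proposition 2.1). We recall the proof to show that it applies to forms.

**Lemma 2.3 (Symbols and kernels).** *Let $F$ range over a $C^\infty$-bounded set of functions supported in $[-1,1]$. Let $\tau\ge1$, and let $\chi$ be a smooth function with compact support in a chart. Then, for all $\beta,\beta',N$,*

$$\chi F(\Delta/\tau^2)\chi=\operatorname{Op}\big(\chi^2F(|\xi|_x^2/\tau^2)I+r\big),\qquad |\partial_x^\beta\partial_\xi^{\beta'}r|\le C\tau^{-1-|\beta'|}(1+|\xi|/\tau)^{-N}. \tag{2.3}$$

*On compact sets disjoint from the diagonal, the kernel $K$ of $F(\Delta/\tau^2)$ and its derivatives are $O(\tau^{-N})$ for every $N$. At all points,*

$$|\nabla_x^i\nabla_z^jK(x,z)|\le C\tau^{d+i+j}(1+\tau\operatorname{dist}(x,z))^{-d-1}. \tag{2.4}$$

*Proof.* Put $\hbar=1/\tau$ and $\operatorname{Op}_\hbar(q)=q(x,\hbar D)$, and take $\chi\prec\chi'$ in the chart. For nonreal $\zeta$ in a bounded set,

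$$(\hbar^2\Delta-\zeta)\operatorname{Op}_\hbar(q)=\operatorname{Op}_\hbar\big((|\xi|_x^2-\zeta)q+\hbar A_1q+\hbar^2A_2q\big).$$

Here $A_i$ is a differential operator in $x$ whose matrix coefficients are polynomials of degree at most $2-i$ in $\xi$. Set $q_{-1}=0$, $q_0=\chi(|\xi|_x^2-\zeta)^{-1}I$, and

$$q_n=-(|\xi|_x^2-\zeta)^{-1}(A_1q_{n-1}+A_2q_{n-2}).$$

Each $q_n$ is a finite sum of matrix polynomials in $\xi$ multiplied by negative powers of the scalar $|\xi|_x^2-\zeta$. It is a symbol of order $-2-n$, with seminorms polynomially bounded in $|\operatorname{Im}\zeta|^{-1}$. The resolvent has norm at most $|\operatorname{Im}\zeta|^{-1}$ on $H^l$. Therefore, for $N\ge2l$,

$$\Big\|(\hbar^2\Delta-\zeta)^{-1}\chi-\sum_{n<N}\hbar^n\operatorname{Op}_\hbar(q_n)\chi'\Big\|_{-l\to l}\le C\hbar^{N-2l}|\operatorname{Im}\zeta|^{-C}.$$

The Helffer–Sjöstrand formula (Dimassi and Sjöstrand, 1999, Chapter 8) states that $F(A)=\pi^{-1}\int_{\mathbb C}\bar\partial\tilde F(\zeta)(A-\zeta)^{-1}d^2\zeta$ for self-adjoint $A$. Here $\tilde F\in C_c^\infty(\mathbb C)$ extends $F$, and $\bar\partial\tilde F$ vanishes to infinite order on $\mathbb R$. It gives

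$$F(\hbar^2\Delta)\chi=\sum_{n<N}\hbar^n\operatorname{Op}_\hbar(t_n)\chi'+O_{H^{-l}\to H^l}(\hbar^{N-2l}),$$

with $t_0=\chi F(|\xi|_x^2)I$. Each $t_n$ lies in a bounded subset of $C_c^\infty$ and has $x$-support in $\operatorname{supp}\chi$.

The kernel of $\operatorname{Op}_\hbar(t_n)$ is $\hbar^{-d}\check t_n(x,(x-z)/\hbar)$ with $\check t_n$ Schwartz. In particular, deleting $\chi'$ changes the kernel by $O(\hbar^\infty)$ in the Schwartz space. All assertions follow by taking $l$ and then $N$ large. ∎

**Lemma 2.4 (Spectral leakage of a gate).** *For fixed $b\in C^\infty(\mathcal M)$, all $l,N\ge0$ and all $\Lambda\ge1$,*

$$\|(I-\Pi_{\le\Lambda})\,b\,\Pi_{\le\Lambda/2}\|_{-l\to l}\le C\Lambda^{-N}.$$

*Proof.* Since $\Delta$ has scalar principal symbol, $\operatorname{ad}_\Delta^n(b)$ has order at most $n$. Thus $Y_n=(I-\Pi_{\le\Lambda})\operatorname{ad}_\Delta^n(b)\Pi_{\le\Lambda/2}$ satisfies $\|Y_n\|_{0\to l}\le C\Lambda^{(n+l)/2}$. The identity $\Delta Y_n=Y_{n+1}+Y_n\Delta$ gives

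$$\Lambda\|Y_n\|_{0\to l}\le\|Y_{n+1}\|_{0\to l}+\tfrac12\Lambda\|Y_n\|_{0\to l}.$$

Hence $\|Y_0\|_{0\to l}\le(2/\Lambda)^n\|Y_n\|_{0\to l}$. It follows that $\|Y_0\|_{-l\to l}\le C\Lambda^{l-n/2}$ for every $n$. ∎

## 3. Single-Channel Realization of Spectral Circuits

This section shows that a linear GINO can form sums and products of operators at a cost proportional to the number of spectral layers involved. We fix $\Lambda$ and write $\Pi=\Pi_{\le\Lambda}$.

### 3.1 Circuits and Limits of Networks

**Definition 3.1 (Spectral circuit).** The class $\mathcal K_n$ consists of the operators

$$Af=\sum_{i=1}^na_iv_i,\qquad v_i=T_i\Big(b_if+\sum_{j<i}c_{ij}v_j\Big), \tag{3.1}$$

where the $T_i$ are spectral layers with cutoff $\Lambda$ and $a_i,b_i,c_{ij}\in C^\infty(\mathcal M)$.

The sum and the composition of an element of $\mathcal K_n$ and an element of $\mathcal K_m$ both lie in $\mathcal K_{n+m}$. Multiplication by a smooth function on either side preserves $\mathcal K_n$.

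We say that $A_\epsilon\to A$ *smoothly* if $\|A_\epsilon-A\|_{-l\to l}\to0$ for every $l$. Let $\overline{\mathcal N}_L$ be the closure of $\mathcal N_L$ in this sense. Its elements are bounded on every $H^t$, and consequently $\overline{\mathcal N}_L\,\overline{\mathcal N}_{L'}\subset\overline{\mathcal N}_{L+L'}$.

### 3.2 Shears and Registers

A *shear* is an operator $I+aTb$, where $T$ is a spectral layer and $a,b$ are smooth functions with disjoint supports.

**Lemma 3.2 (Shears have bounded depth).** *Every shear belongs to $\overline{\mathcal N}_{12}$.*

*Proof.* Suppose first that $a,b\ge0$. Choose a smooth $\vartheta:\mathcal M\to[0,1]$ equal to $0$ near $\operatorname{supp}a$ and to $1$ near $\operatorname{supp}b$. For small $\epsilon>0$ put $p=\log(1/\epsilon)$ and

$$u=\frac{a+\epsilon}{b+\epsilon}\,\epsilon^{1+p\vartheta},\qquad u'=\frac{b+\epsilon}{a+\epsilon}\,\epsilon^{1+p(1-\vartheta)}.$$

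Near $\operatorname{supp}a$ we have $u=a+\epsilon$. Near $\operatorname{supp}b$ we have $u=\epsilon^{p+2}/(b+\epsilon)$, whose $C^l$ norm is $O(\epsilon^{p+1-l})$. Outside both supports $u=\epsilon^{1+p\vartheta}$, whose $C^l$ norm is $O(\epsilon p^{2l})$. Thus $u\to a$ in $C^\infty$, and by symmetry $u'\to b$.

Since $uu'=\epsilon^{p+2}$,

$$I+uTu'=u\,(I+\epsilon^{p+2}T)\,u^{-1}\in\mathcal N_3 .$$

So $I+aTb\in\overline{\mathcal N}_3$.

In general, write $a=a_0-a_1$ and $b=b_0-b_1$ with smooth nonnegative functions such that each $a_i$ and each $b_j$ have disjoint supports. Any product of two of the operators $a_iTb_j$ is zero. Hence $I+aTb=\prod_{i,j}(I+(-1)^{i+j}a_iTb_j)$. ∎

**Lemma 3.3 (Registers).** *Let $W\subset C^\infty(\mathcal M)$ be finite-dimensional. There are arbitrarily many pairwise disjoint compact sets, each containing the supports of two smooth functions $w,r$ such that*

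$$\int w\phi=\int r\phi=0,\qquad \int rw\phi=\int\phi\qquad\text{for all }\phi\in W.$$

*Proof.* Call an open set $U$ *determining* if restriction to $U$ is injective on $W$. In that case the integration map $C_c^\infty(U)\to W^*$ is onto, since its range has zero annihilator.

The complement of a finite set is dense, so evaluations at its points span $W^*$. We can therefore choose, one after another, any number of disjoint finite sets whose evaluations span $W^*$. Small neighborhoods of these sets are determining and have disjoint closures.

Use three such sets $U,U',U''$ for each register. Choose $q\in C_c^\infty(U)$ and $q''\in C_c^\infty(U'')$, both representing $\phi\mapsto\int\phi$. Choose $\chi\in C_c^\infty(U)$ with $\chi q=q$, and $\chi'\in C_c^\infty(U')$ representing the same functional as $\chi$. Then $w=\chi-\chi'$ and $r=q-q''$ annihilate $W$, and $rw=q$. ∎

### 3.3 Realization of Circuits

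**Proposition 3.4 (One channel suffices).** *For every $\Lambda$ and every $n\ge1$, we have $\mathcal K_n\subset\overline{\mathcal N}_{76n}$.*

*Proof.* Let $A$ be given by (3.1). Let $W$ be spanned by the functions $c\langle\psi,\psi'\rangle_g$, where $\psi,\psi'\in V_\Lambda$ and $c\in\{1,a_i,b_i,c_{ij}\}$. Take $3n$ registers $(w_i^\nu,r_i^\nu)$, with $1\le i\le n$ and $\nu=1,2,3$. For each register and each such $c$,

$$\Pi cw\Pi=\Pi cr\Pi=0,\qquad \Pi crw\Pi=\Pi c\Pi. \tag{3.2}$$

Functions from different registers have product zero. Let $\Gamma^\nu$ be the union of the compact sets with upper index $\nu$. Choose smooth functions with $\chi^1+\chi^2=1$ and $\chi^\nu=0$ near $\Gamma^\nu$.

*Reading and writing.* For $\nu=1,2$ put

$$X^\nu=\sum_iw_i^\nu\Pi b_i\chi^\nu,\qquad Y^\nu=\sum_i\chi^\nu a_i\Pi r_i^\nu,$$

and let $X=X^1+X^2$, $Y=Y^1+Y^2$. Because $\chi^\nu$ vanishes near $\Gamma^\nu$, each of $I+\epsilon^{-1}X^\nu$ and $I+\epsilon^{-1}Y^\nu$ is a product of $n$ shears.

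Since $\chi^2w_j^1=w_j^1$ and $r_i^2\chi^1=r_i^2$, the relations (3.2) give $X^2X^1=Y^2Y^1=0$. Therefore

$$\epsilon I+X=\epsilon(I+\epsilon^{-1}X^2)(I+\epsilon^{-1}X^1)\in\overline{\mathcal N}_{24n+1},$$

and the same holds for $\epsilon I+Y$.

*Computing.* Choose smooth $\zeta,\zeta'$ with disjoint supports, with $\zeta=1$ on $\Gamma^1\cup\Gamma^2$ and $\zeta'=1$ on $\Gamma^3$. Let $Z\in\overline{\mathcal N}_{24n+2}$ apply the following operations in order:

1. multiplication by $\zeta$;
2. the shears $I+w_i^3T_i\big(r_i^1+r_i^2+\sum_{j<i}c_{ij}r_j^3\big)$ for $i=1,\dots,n$;
3. multiplication by $\zeta'$;
4. the shears $I+(w_i^1+w_i^2)\Pi r_i^3$ for $i=1,\dots,n$.

Apply $Z$ to $Xf$. Step 1 leaves it unchanged. By (3.2), $\Pi(r_i^1+r_i^2)Xf=\Pi b_if$ and $\Pi c_{ij}r_j^3w_j^3v_j=\Pi c_{ij}v_j$. By induction, the $i$-th shear of step 2 therefore adds $w_i^3v_i$.

Step 3 leaves $\sum_iw_i^3v_i$, and step 4 produces $\sum_i(w_i^1+w_i^2+w_i^3)v_i$. The operator $Y$ maps this to $\sum_ia_iv_i$. Thus $YZX=A$.

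*Passing to the limit.* Each factor of $Z$ is a multiplication operator plus an operator with smooth kernel. The multiplication parts have product $\zeta\zeta'=0$, so $Z$ has a smooth kernel. Hence $(\epsilon I+Y)Z(\epsilon I+X)\to A$ smoothly as $\epsilon\to0$. The total depth is $72n+4\le76n$. ∎

### 3.4 Finite-Rank Targets

Call an operator *admissible* if it commutes with every smooth bundle endomorphism that commutes with $\Delta$. Such endomorphisms preserve the eigenspaces. Hence functions of $\Delta$, multiplications by scalar functions, and circuits are all admissible.

**Proposition 3.5 (Cost proportional to rank).** *If $\Lambda\ge\Lambda_*$, every admissible operator $A$ with smooth kernel and rank $n$ belongs to $\mathcal K_{Cn}$.*

*Proof.* The circuit classes increase with the cutoff, so assume $\Lambda=\Lambda_*$ and put $V=V_\Lambda$. Let $\mathcal T\subset\operatorname{End}(V)$ be the algebra generated by $\Delta\Pi$ and all $\Pi b\Pi$ with $b\in C^\infty(\mathcal M)$. It is unital and closed under transposition, so it equals its double commutant $\mathcal T''$.

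Let $X\in\mathcal T'$ and $u,v\in V$. Then $\langle bXu,v\rangle=\langle bu,X^\top v\rangle$ for every $b$. Consequently

$$\langle Xu,v\rangle_g=\langle u,X^\top v\rangle_g\quad\text{at every point.}$$

By Definition 2.1(a), $u(x)=0$ implies $(Xu)(x)=0$. Thus $Xu=\Theta_Xu$ for a bundle endomorphism $\Theta_X$, which is smooth because $V$ contains a local frame near each point. The displayed identity also gives $X^\top v=\Theta_X^\top v$.

Both $\Theta_X$ and its transpose preserve $V$, so $\Theta_X$ commutes with $\Pi$. It commutes with $\Delta\Pi$ because $X$ does. By Definition 2.1(b), it commutes with $\Delta$. If $X$ is orthogonal, so is $\Theta_X$.

Let $G$ be the compact group of orthogonal elements of $\mathcal T'$. It spans $\mathcal T'$. Indeed, a symmetric element is a combination of $I$ and reflections in its eigenspaces, and a skew element $X$ is the derivative of $e^{tX}\in G$ at $t=0$.

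Let $(\psi_i)$ be a basis of $V$, and write $u\otimes v$ for the map $f\mapsto\langle f,v\rangle u$. The Haar averages

$$W_{ij}=\int_G(X\psi_i)\otimes(X\psi_j)\,dX$$

commute with $G$, so they belong to $\mathcal T''=\mathcal T$. These finitely many operators therefore lie in $\mathcal K_{C}$ for some $C$ depending only on $(\mathcal M,g)$.

Write $A=\sum_{m=1}^nu_m\otimes v_m$ with smooth forms. By Definition 2.1(a) and a partition of unity, $u_m=\sum_ia_{mi}\psi_i$ and $v_m=\sum_jb_{mj}\psi_j$ with smooth scalar coefficients. Admissibility gives

$$A=\int_G\Theta_XA\Theta_X^\top\,dX=\sum_{m,i,j}a_{mi}W_{ij}b_{mj}.$$

This sum has $n(\dim V)^2$ terms, each in $\mathcal K_C$. ∎

## 4. A Parametrix Beyond the Spectral Cutoff

Proposition 3.5 alone handles only one mode per bounded block of layers. To obtain the joint rate, each layer must handle a number of modes proportional to $\dim V_\Lambda$.

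In this section $\Lambda\ge1$ and $J\ge0$ is an integer. We set

$$\mu=\sqrt\Lambda,\qquad R_j=2^j\mu,\qquad R=R_J,\qquad \Pi=\Pi_{\le\Lambda}.$$

Constants are independent of $J$ as well as $\Lambda$.

### 4.1 Construction

Fix $\varphi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac14,\frac14]$. Then

$$\mathcal S=\mathcal S\varphi(\Delta/\mu^2)+\sum_{j=1}^J\mathcal S_j+\mathcal S\big(I-\varphi(\Delta/R^2)\big),\qquad \mathcal S_j=R_j^{-2}F_j(\Delta/R_j^2). \tag{4.1}$$

Here $F_j(\lambda)=\mathbf 1_{\lambda>0}(\varphi(\lambda)-\varphi(4\lambda))/(\lambda+\alpha R_j^{-2})$. This family satisfies the hypothesis of Lemma 2.3.

For the $j$-th term we choose an accuracy, a bandwidth and a lattice spacing:

$$\varepsilon_j=\max\{(R_j/R)^{1/4},\mu^{-1/2}\},\qquad \tau_j=\varepsilon_j\mu,\qquad \delta_j=\varepsilon_j^2\mu.$$

They satisfy

$$1\le\delta_j\le\tau_j\le\mu,\qquad \delta_j/\tau_j=\varepsilon_j,\qquad \tau_j/R_j\le\varepsilon_j,\qquad R_j^{-1}\le\tau_j^{-1}\le\varepsilon_j. \tag{4.2}$$

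The operator $T_j=\varphi(\Delta/\tau_j^2)$ is a spectral layer with range in $V_{\Lambda/2}$.

Fix a finite atlas. In each chart take cutoffs $\chi\prec\chi'\prec\chi''$ such that the functions $\chi$ form a partition of unity. We suppress the chart index. Put

$$p_j(x,\xi)=\chi(x)R_j^{-2}F_j(|\xi|_x^2/R_j^2),\qquad \iota(x)=\int_{\mathbb R^d}\varphi(|\eta|_x^2)\,d\eta>0.$$

Then $p_j$ is supported in $|\xi|\le CR_j$, and $|\partial_x^\beta\partial_\xi^{\beta'}p_j|\le CR_j^{-2-|\beta'|}$. For $k\in\delta_j\mathbb Z^d$ let

$$a_{jk}(x)=\varepsilon_j^d\,\iota(x)^{-1}p_j(x,k)e^{\mathrm ik\cdot x},\qquad b_k(x)=\chi'(x)e^{-\mathrm ik\cdot x},$$

and define

$$Q=\mathcal S\varphi(\Delta/\mu^2)+\sum_{\rm charts}\ \sum_{j=1}^J\ \sum_{k\in\delta_j\mathbb Z^d}a_{jk}T_jb_k. \tag{4.3}$$

The terms indexed by $k$ and $-k$ are complex conjugates. Each such pair is a sum of two terms with real coefficient functions. For a given $j$, the number of nonzero terms is at most

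$$C(R_j/\delta_j)^d\le C2^{jd}\,2^{(J-j)d/2}.$$

Summing over $j$ shows that $Q\in\mathcal K_{C2^{Jd}}$.

### 4.2 Low-Order Accuracy

**Lemma 4.1 (Error of the parametrix).** *We have $\mathcal S-Q=D_1+D_2$, where for all $t\in\mathbb R$ and $0\le\theta\le\frac14$,*

$$\|D_1\|_{t+\theta\to t+2}\le CR^{-\theta},\qquad \|D_2\|_{t\to t+2}\le C\mu^{-1/2}.$$

*Proof.* Fix a chart and an index $j$. Apply (2.3) to $\chi''T_j\chi''$, and call the remainder $r_j$. Conjugation by $e^{\mathrm ik\cdot x}$ translates a symbol by $k$. Hence $\sum_ka_{jk}T_jb_k=\operatorname{Op}(q_j'I+q_j'')\chi'$, where

$$q_j'=\delta_j^d\sum_kH(x,\xi,k),\qquad q_j''=\varepsilon_j^d\,\iota^{-1}\sum_kp_j(x,k)\,r_j(x,\xi-k),$$

and

$$H(x,\xi,k)=\tau_j^{-d}p_j(x,k)\,\Psi\Big(x,\frac{\xi-k}{\tau_j}\Big),\qquad \Psi(x,\eta)=\frac{\varphi(|\eta|_x^2)}{\iota(x)}.$$

Let $\partial^\beta$ be any derivative in $(x,\xi)$. As a function of $k\in\mathbb R^d$, $\partial^\beta H$ is supported in a ball of radius $C\tau_j$ and has gradient $O(\tau_j^{-d-1}R_j^{-2})$. Comparing the Riemann sum with the integral gives

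$$\Big|\partial^\beta\Big(q_j'-\int H\,dk\Big)\Big|\le C(\delta_j/\tau_j)R_j^{-2}.$$

Since $\int\Psi\,d\eta=1$,

$$\int H\,dk-p_j=\int\big(p_j(x,\xi-\tau_j\eta)-p_j(x,\xi)\big)\Psi(x,\eta)\,d\eta,$$

and every derivative of this expression is $O(\tau_jR_j^{-3})$. Both $q_j'$ and $p_j$ vanish for $|\xi|>CR_j$.

For $|k|\le CR_j$ we have $1+|\xi|/R_j\le C(1+|\xi-k|/\tau_j)$. We also have $\varepsilon_j^d\sum_k(1+|\xi-k|/\tau_j)^{-d-1}\le C$. Thus (2.3) with $N=d+4$ gives

$$|\partial^\beta q_j''|\le C\tau_j^{-1}R_j^{-2}(1+|\xi|/R_j)^{-3}.$$

By (2.3) applied to $\chi''\mathcal S_j\chi''$, we have $\chi\mathcal S_j\chi'=\operatorname{Op}(p_jI+p_j'')\chi'$ with $|\partial^\beta p_j''|\le CR_j^{-3}(1+|\xi|/R_j)^{-3}$. Combining these estimates with (4.2),

$$\chi\mathcal S_j\chi'-\sum_ka_{jk}T_jb_k=\operatorname{Op}(e_j)\chi',\qquad |\partial^\beta e_j|\le C\varepsilon_jR_j^{-2}(1+|\xi|/R_j)^{-3}. \tag{4.4}$$

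For $0\le\theta\le\frac14$, splitting the sum at $R_j=\langle\xi\rangle$ gives two geometric series, and so

$$\sum_jR_j^{\theta-2}(1+|\xi|/R_j)^{-3}\le C\langle\xi\rangle^{\theta-2}. \tag{4.5}$$

Let $D_1$ be the last term of (4.1) plus those terms (4.4) for which $\varepsilon_j=(R_j/R)^{1/4}$. For these, $\varepsilon_j\le(R_j/R)^\theta$. The bound on $D_1$ follows from (4.5), the Calderón–Vaillancourt theorem and the spectral definition of the norms.

Let $D_2$ consist of the remaining terms (4.4), for which $\varepsilon_j=\mu^{-1/2}$, together with the terms $\chi\mathcal S_j(1-\chi')$. The former are bounded by (4.5) with $\theta=0$. The latter have norm $O(R_j^{-1})$ between any two Sobolev spaces, by Lemma 2.3. ∎

### 4.3 Computing the Residual

**Lemma 4.2 (The residual is almost a circuit).** *There is $P\in\mathcal K_{C2^{Jd}}$ such that $D_3=\mathcal LQ-P$ satisfies $\|D_3\|_{t\to t}\le C\mu^{-N}$ for all $t$ and $N$.*

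*Proof.* The first term of (4.3) contributes the spectral layer $\varphi(\Delta/\mu^2)$ to $\mathcal LQ$. Consider any other term, written $aTb$. Let $x_1,\dots,x_d$ be the coordinate functions multiplied by $\chi''$.

With $\Delta_0$ the nonnegative scalar Laplacian, $[\Delta,a]=\Delta_0a-2\nabla_{\operatorname{grad}a}$. It follows that

$$[\Delta,a]=\sum_i(\partial_ia)[\Delta,x_i]+\tilde a,\qquad \tilde a=\Delta_0a-\sum_i(\partial_ia)\Delta_0x_i\in C^\infty(\mathcal M).$$

Therefore

$$\mathcal LaTb=\Big(a(\mathcal LT)b+\tilde aTb+\sum_i(\partial_ia)\big[(\Delta\Pi)x_iT-x_i(\Delta T)\big]b\Big)+\sum_i(\partial_ia)\,\Delta(I-\Pi)x_iT\,b.$$

The operators $\mathcal LT$, $\Delta T$ and $\Delta\Pi$ are spectral layers. After pairing $k$ with $-k$, the large parenthesis is thus a real circuit of bounded size. Let $P$ be the sum of all these circuits and $\varphi(\Delta/\mu^2)$.

By Lemma 2.4, the kernel of $\chi''\Delta(I-\Pi)x_iT_j\chi''$ is $O(\mu^{-N})$ in every $C^l$. All derivatives of its symbol are therefore $O(\mu^{-N}\langle\xi\rangle^{-d-1})$. All derivatives of $e^{-\mathrm ik\cdot x}\partial_ia_{jk}$ are $O(R_j^{-1})$.

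Each chart thus contributes $\operatorname{Op}(e)\chi'$ to $D_3$, where

$$|\partial^\beta e|\le C\mu^{-N}\sum_jR_j^{-1}\sum_{k\in\delta_j\mathbb Z^d}\langle\xi-k\rangle^{-d-1}\le C\mu^{-N}.$$

The last step uses $\delta_j\ge1$. The Calderón–Vaillancourt theorem completes the proof. ∎

### 4.4 Raising the Order of Accuracy

**Proposition 4.3 (Approximation by circuits).** *If $\Lambda\ge\max\{1,\Lambda_*\}$, there is $A\in\mathcal K_{C2^{Jd}}$ with*

$$\|\mathcal S-A\|_{s_0\to s+1}\le C(2^J\mu)^{-\gamma}.$$

*Proof.* Put $E=I-\mathcal LQ=E_1+E_2$, where $E_i=\mathcal LD_i$. Let $q=\lceil4\gamma\rceil$ and $\theta=\gamma/q\le\frac14$. By Lemma 4.1, for every $t$,

$$\|E_1\|_{t\to t}\le C,\quad \|E_1\|_{t+\theta\to t}\le CR^{-\theta},\quad \|E_2\|_{t\to t}\le C\mu^{-1/2},\quad \|Q\|_{t\to t+2}\le C.$$

Define $A_1=Q\sum_{i=0}^{2q-1}(I-P)^i$. This is a linear combination of the operators $QP^i$ with $i<2q$, so $A_1\in\mathcal K_{C2^{Jd}}$. Since $Q=\mathcal S(I-E)$ and $I-P=E+D_3$,

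$$Z:=\mathcal S-A_1=\mathcal SE^{2q}+Q\sum_{i=0}^{2q-1}\big(E^i-(E+D_3)^i\big).$$

By Lemma 4.2, the second term has norm $O(\mu^{-\gamma})$ from $H^{s_0}$ to $H^{s_0+2}$.

Expand $E^{2q}$ into products of $E_1$ and $E_2$. A product with at least $q$ factors $E_1$ has norm $O(R^{-\gamma})$ from $H^{s_0}$ to $H^{s_0-\gamma}=H^{s-1}$. Every other product has at least $q$ factors $E_2$, so its norm on $H^{s_0}$ is $O(\mu^{-q/2})=O(\mu^{-\gamma})$. Consequently $Z=Z_1+Z_2$, with

$$\|Z_1\|_{s_0\to s+1}\le CR^{-\gamma},\qquad \|Z_2\|_{s_0\to s+1+\gamma}\le C\mu^{-\gamma}.$$

The operator $\Pi_{\le4^J}Z$ is admissible and has a smooth kernel. By (2.1) its rank is $O(2^{Jd})$. Proposition 3.5 therefore shows that $A=A_1+\Pi_{\le4^J}Z$ lies in $\mathcal K_{C2^{Jd}}$. Finally,

$$\|\mathcal S-A\|_{s_0\to s+1}=\|(I-\Pi_{\le4^J})(Z_1+Z_2)\|_{s_0\to s+1}\le CR^{-\gamma}+C2^{-J\gamma}\mu^{-\gamma}.\qquad∎$$

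## 5. Inputs Invisible to the Spectral Layers

Both lower bounds use an input on which every spectral term in (2.2) vanishes. The network then cannot enlarge the support of the input, whereas the resolvent does.

### 5.1 Cells and Test Forms

Apply $\mathcal S$ to a nonzero covector-valued point mass. Away from the point, the result is smooth and is annihilated by $\mathcal L$. It is not supported at the point, because $\mathcal L$ raises the order of a nonzero point-supported distribution by two. After restricting and rescaling, we obtain a geodesic ball $B$ and a form $U$, smooth near $\overline B$, with

$$\mathcal LU=0\quad\text{and}\quad|U|_g\ge1\quad\text{on }B.$$

In this section $\mu\ge1$ is a parameter and $h=\kappa/\mu$. The number $\kappa>0$ will be fixed small enough, independently of $\mu$. Constants in estimates of the form $O(\kappa)$ and in (5.1) do not depend on $\kappa$. Other constants may.

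Let $(x_j)$ be a maximal $h$-separated subset of $\mathcal M$. Its Voronoi cells $\mathcal C_j$ satisfy $B(x_j,h/2)\subset\mathcal C_j\subset\overline B(x_j,h)$. Let $\mathcal I=\{j:B(x_j,h)\subset B\}$. For small $\kappa$ these cells cover the concentric ball of half the radius, so

$$c\le h^d|\mathcal I|\le C. \tag{5.1}$$

Choose an orthonormal basis at each $x_j$, and trivialize $T^*\mathcal M$ nearby by radial parallel transport. Fix a unit vector $e\in\mathbb R^d$. For $j\in\mathcal I$, choose the basis so that $U(x_j)$ is a positive multiple of $e$. The map $\Xi_j(y)=\exp_{x_j}(hy)$ has volume density $h^d\mathcal J_j(y)$, where $\mathcal J_j=1+O(\kappa)$ for $|y|\le1$.

Fix a ball $Y\subset\mathbb R^d$ centered at $0$, and points $z_1,z_2,z_3$ such that the balls $z_i+2Y$ are disjoint and lie in $B(0,\frac12)$. Fix $\eta\in C_c^\infty(Y)$ with $\eta\ge0$ and $\int\eta=1$. Put

$$\Sigma=\bigcup_{j,i}\Xi_j(z_i+\overline Y).$$

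Let $l\ge|1-s|$ be a positive integer. Choose $\tilde\beta\in C_c^\infty(z_1+2Y)$ equal to $y_1^l/l!$ near $z_1+\overline Y$, and put $\beta_j=(\partial_1^l\tilde\beta)\circ\Xi_j^{-1}$. For $\theta$ in the sphere $\mathbb S=\{\theta\in\mathbb R^{\mathcal I}:h^d\sum_j\theta_j^2=1\}$, define

$$v_\theta=\sum_{j\in\mathcal I}\theta_j\beta_jU.$$

Each $\beta_j$ is locally constant near $\Sigma$, so $\mathcal Lv_\theta=0$ on $\Sigma$.

Given constants $C_i$ and $c_1>0$ independent of $\mu$, call a smooth form $f$ a *probe* if

$$\operatorname{supp}f\subset\Sigma,\qquad \|f\|_i\le C_i\mu^i\ \ (i=0,1,\dots),\qquad \langle f,v_\theta\rangle\ge c_1\ \text{ for some }\theta\in\mathbb S.$$

**Lemma 5.1 (Support obstruction).** *There is $\epsilon>0$, depending on $\mu$ and the constants $C_i$ but not on $f$ or $\Phi$, with the following property. If a probe $f$ is orthogonal to $V_{\mu^2}$ and $\Phi(\epsilon f)$ vanishes outside $\Sigma$, then $\operatorname{err}(\Phi)\ge c\mu^{-\gamma}$.*

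*Proof.* Such a probe satisfies $\|f\|_{s_0}\le C'\mu^{s_0}$. This follows from log-convexity if $s_0\ge0$, and from $f\perp V_{\mu^2}$ if $s_0<0$. Take $\epsilon=(C'\mu^{s_0})^{-1}$.

The $\beta_j$ have disjoint supports, so $\|v_\theta\|_l\le Ch^{-l}$. For a smooth form $w$, integrating by parts $l$ times in $y_1$ gives

$$|\langle\beta_jU,w\rangle|\le Ch^l\int_{B(x_j,h/2)}\sum_{i\le l}|\nabla^iw|.$$

The Cauchy–Schwarz inequality yields $\|v_\theta\|_{-l}\le Ch^l$. By log-convexity, $\|v_\theta\|_{1-s}\le C\mu^{1-s}$.

The forms $\Phi(\epsilon f)$ and $\mathcal Lv_\theta$ are never nonzero at the same point. Hence

$$\epsilon c_1\le\langle\mathcal S(\epsilon f)-\Phi(\epsilon f),\mathcal Lv_\theta\rangle\le\operatorname{err}(\Phi)\,\|\mathcal Lv_\theta\|_{-s-1}\le C\operatorname{err}(\Phi)\,\mu^{1-s}.$$

Since $s_0+1-s=\gamma$, the claim follows. ∎

### 5.2 Arbitrary Gates

**Proposition 5.2 (Lower bound for the full architecture).** *For all $L\ge1$ and $\Lambda\ge0$,*

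$$\mathcal E(L,\Lambda)\ge cL^{-\gamma/d}(1+\Lambda)^{-\gamma/2}.$$

*Proof.* Let $\mu=L^{1/d}(1+\Lambda)^{1/2}$. Define $\eta_j(\Xi_j(z_1+y))=\eta(y)$ for $y\in Y$, and $\eta_j=0$ elsewhere. For $\theta\in\mathbb S$ put $f_\theta=\sum_{j\in\mathcal I}\theta_j\eta_jU$. These forms are probes with uniform constants, since $\langle f_\theta,v_\theta\rangle\ge\frac12$ for small $\kappa$. Let $\epsilon$ be given by Lemma 5.1.

Given a network $\Phi$, let $\omega_\ell(\theta)$ be its states on the input $\epsilon f_\theta$. The map

$$\theta\mapsto\big(\Pi_{\le\mu^2}f_\theta,\ \Pi_{\le\Lambda}\omega_0(\theta),\dots,\Pi_{\le\Lambda}\omega_{L-1}(\theta)\big)$$

is continuous and odd. By (2.1), its target has dimension at most $C\mu^d$, with $C$ independent of $\kappa$. By (5.1), $|\mathcal I|\ge c\kappa^{-d}\mu^d$, which is larger when $\kappa$ is small.

The Borsuk–Ulam theorem gives a zero $\theta$ of this map. At that point every term $T_\ell\omega_\ell$ vanishes, so $\Phi(\epsilon f_\theta)$ vanishes wherever $f_\theta$ does. Lemma 5.1 applies. ∎

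### 5.3 Constant Gates

Counting constraints cannot give a bound that is uniform in the depth. Instead we construct one input that is invisible after every radial nonlinearity.

**Proposition 5.3 (A radially invisible input).** *For every $\mu\ge1$ there is a probe $f$ such that $\rho(|f|_g)f\perp V_{\mu^2}$ for every continuous $\rho$.*

*Proof.* Take three coplanar unit vectors at angles of $120^\circ$, the first of which is $e$. Their sum is zero. The sum map $(S^{d-1})^3\to\mathbb R^d$ is a submersion at this triple, because the tangent hyperplanes are distinct. Hence there are smooth unit-vector functions $e_1,e_2,e_3$, defined near $0\in\mathbb R^d$, with

$$e_1(p)+e_2(p)+e_3(p)=p,\qquad e_1(0)=e.$$

Let $K=\varphi(\Delta/(4\mu^2))$, with $\varphi$ as in Section 4.1. Then $K$ is the identity on $V_{\mu^2}$. By (2.4), every continuous form $G$ satisfies $\|KG\|_\infty\le C\|G\|_\infty$ and $\|\nabla KG\|_\infty\le C\mu\|G\|_\infty$.

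Put $p_j(G)=h^{-d}\operatorname{vol}(\mathcal C_j)(KG)(x_j)$. These linear maps are bounded uniformly in $j$, $\mu$ and $\kappa$. For $\|G\|_\infty\le\epsilon_0$, with $\epsilon_0$ small and fixed, and for $y\in Y$, define the covector-valued measure

$$\mathfrak m(G,y)=h^d\sum_{j,i}\mathcal J_j(z_i+y)\,e_i(p_j(G))\,\delta_{\Xi_j(z_i+y)}.$$

Here $j$ runs over all cells. We seek a fixed point of

$$\mathcal F(G,y)=K\big(KG-\mathfrak m(G,y)\big).$$

The identity $\sum_ie_i(p)=p$ gives

$$
\begin{aligned}
\mathcal F(G,y)(x)={}&\sum_j\int_{\mathcal C_j}\big[K(x,z)(KG)(z)-K(x,x_j)(KG)(x_j)\big]\,dz\\
&+h^d\sum_{j,i}\big[K(x,x_j)-\mathcal J_j(z_i+y)K(x,\Xi_j(z_i+y))\big]\,e_i(p_j(G)).
\end{aligned}
$$

Write $k_j(x)=\mu^d(1+\mu\operatorname{dist}(x,x_j))^{-d-1}$. Comparison with an integral shows that $h^d\sum_jk_j(x)$ is bounded, uniformly in $x$, $\mu$ and $\kappa$.

By (2.4) and $h\mu=\kappa$, the first bracket is $O(\kappa)k_j(x)\|G\|_\infty$, and it is linear in $G$. The second bracket and each of its $y$-derivatives are $O(\kappa)k_j(x)$. Consequently $\mathcal F$ and each of its Fréchet derivatives in $(G,y)$ are $O(\kappa)$ in the supremum norm, uniformly in $\mu$.

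For small $\kappa$, the map $\mathcal F(\cdot,y)$ is therefore a $\frac12$-contraction of the closed $\epsilon_0$-ball into its interior. Its fixed point satisfies $\|G(y)\|_\infty=O(\kappa)$. By the implicit function theorem, $G(y)$ is smooth in $y$. Differentiating the fixed-point equation bounds each of its derivatives uniformly in $\mu$.

Applying $\Pi_{\le\mu^2}$ to $G=\mathcal F(G,y)$ gives

$$\Pi_{\le\mu^2}\,\mathfrak m(G(y),y)=0\qquad\text{for every }y\in Y. \tag{5.2}$$

Define $f(\Xi_j(z_i+y))=\eta(y)\,e_i(p_j(G(y)))$ for $y\in Y$, and $f=0$ elsewhere. This form is smooth and supported in $\Sigma$, and it satisfies $\|f\|_n\le C_n\mu^n$ for every integer $n\ge0$. Its pointwise norm at $\Xi_j(z_i+y)$ is $\eta(y)$, independently of $i$ and $j$. So for $\psi\in V_{\mu^2}$, (5.2) yields

$$\langle\rho(|f|_g)f,\psi\rangle=\int_Y\rho(\eta(y))\,\eta(y)\,\langle\mathfrak m(G(y),y),\psi\rangle\,dy=0.$$

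It remains to check the last probe condition. For $j\in\mathcal I$ we have $e_1(p_j(G(y)))=e+O(\kappa)$ and $U(\Xi_j(z_1+y))=|U(x_j)|_g\,e+O(\kappa)$. Thus $\langle f,\beta_jU\rangle\ge h^d/2$ for small $\kappa$. Taking $\theta_j=(h^d|\mathcal I|)^{-1/2}$ and using (5.1) gives $\langle f,v_\theta\rangle\ge c$. ∎

## 6. Sharp Sobolev Operator Approximation

### 6.1 Main Approximation Theorem (Depth–Cutoff Law)

**Theorem 6.1 (Optimal approximation of the Hodge resolvent by GINO).** *Let $(\mathcal M,g)$ be as in Section 2.1, and let $\alpha>0$, $s\in\mathbb R$ and $\gamma>0$. There are constants $c,C>0$, depending only on these data, such that the following hold for every $L\ge1$.*

*(i) For every $\Lambda\ge\Lambda_*$,*

$$cL^{-\gamma/d}(1+\Lambda)^{-\gamma/2}\le\mathcal E(L,\Lambda)\le\mathcal E^{\rm lin}(L,\Lambda)\le CL^{-\gamma/d}(1+\Lambda)^{-\gamma/2}.$$

*(ii) For every $\Lambda\ge0$,*

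$$c(1+\Lambda)^{-\gamma/2}\le\mathcal E^{\rm const}(L,\Lambda)\le C(1+\Lambda)^{-\gamma/2}.$$

*(iii) If $0\le\Lambda<\Lambda_*$ and $s+1>d/2$, then $\mathcal E^{\rm lin}(L,\Lambda)\ge c$.*

*Proof.* The spectral definition of the norms gives the one-layer estimate underlying (1.1):

$$\|\mathcal S-\mathcal S\Pi_{\le\lambda}\|_{s_0\to s+1}\le C(1+\lambda)^{-\gamma/2}\qquad(\lambda\ge0). \tag{6.1}$$

(i) The lower bound is Proposition 5.2. For the upper bound, there is an integer $C_1$ such that for every $J\ge0$ some circuit of size at most $C_12^{Jd}$ has error at most $C2^{-J\gamma}(1+\Lambda)^{-\gamma/2}$. For $\Lambda\ge1$ this is Proposition 4.3. For $\Lambda_*\le\Lambda<1$, apply Proposition 3.5 and (6.1) to $\mathcal S\Pi_{\le4^J}$.

If $L\ge76C_1$, take the largest $J$ with $76C_12^{Jd}\le L$. Then $2^J\ge cL^{1/d}$. By Proposition 3.4, the circuit is a limit of linear depth-$L$ networks in the norm $\|\cdot\|_{s_0\to s+1}$, which proves the bound. If $L<76C_1$, use (6.1) with $\lambda=\Lambda$.

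(ii) The upper bound is (6.1). For the lower bound, take $\mu=(1+\Lambda)^{1/2}$, the form $f$ of Proposition 5.3, and the number $\epsilon$ of Lemma 5.1.

On the input $\epsilon f$, every state of a network with constant gates has the form $\rho(|f|_g)f$ with $\rho$ continuous. Indeed, $T_\ell$ annihilates such a state, while multiplication by a constant and $\sigma_\ell$ preserve this form. Hence the output vanishes outside $\Sigma$, and Lemma 5.1 applies.

(iii) Only finitely many spaces $V_\Lambda$ occur for $\Lambda<\Lambda_*$, so we may fix $\Lambda$.

Suppose that Definition 2.1(b) fails for $\Theta$. Then $\Theta$ commutes with every linear network $\Phi$, but not with $\mathcal S$. Hence

$$0<\|[\Theta,\mathcal S]\|_{s_0\to s+1}=\|[\Theta,\mathcal S-\Phi]\|_{s_0\to s+1}\le C\operatorname{err}(\Phi).$$

Suppose instead that Definition 2.1(a) fails at $x$. Let $e$ be a unit covector orthogonal to all values of $V_\Lambda$ at $x$. By adjusting second-order Taylor coefficients, choose a smooth $u$ with $u(x)=e$ and $(\mathcal Lu)(x)=0$.

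Use the input $f=\epsilon\mathcal Lu$, where $\epsilon=\|\mathcal Lu\|_{s_0}^{-1}$. By induction in (2.2), every $\omega_\ell(x)$ is orthogonal to $e$. Thus $|(\mathcal Sf-\Phi(f))(x)|_g\ge\epsilon$. The embedding $H^{s+1}\subset C^0$ gives $\operatorname{err}(\Phi)\ge c$. ∎

### 6.2 Discussion and Consequences

**(i) Depth replaces eigenforms.** To reach accuracy $\varepsilon$, the one-layer model needs a number of eigenforms of order $\varepsilon^{-d/\gamma}$. By Theorem 6.1 and Weyl's law, once $\Lambda\ge\Lambda_*$ it is necessary and sufficient that the product $L\cdot\dim V_\Lambda$ have this order. The product may be split in any way between its two factors.

**(ii) Neither term of (1.1) has to be small.** Fix any complete cutoff. Run at that cutoff, the proofs of Propositions 3.4 and 3.5 use only multiples of the multipliers $1$ and $\lambda$. Applied to $\mathcal S\Pi_{\le4^J}$, they give the rate $O(L^{-\gamma/d})$ with a fixed cutoff and affine multipliers. In this version the constant depends on the cutoff.

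**(iii) Examples of the critical cutoff.** On a flat torus, $V_0$ consists of the constant forms. An endomorphism preserving $V_0$ is constant, so $\Lambda_*=0$.

On a round sphere, $\Lambda_*$ is the lowest eigenvalue. Condition (a) follows from irreducibility of the isotropy action. For (b), differentiate the kernel identity $\Theta(x)\Pi(x,z)=\Pi(x,z)\Theta(z)$ in $z$ at $z=x$. The geodesic symmetry forces $\nabla_z\Pi(x,z)|_{z=x}=0$, and $\Pi(x,x)$ is invertible by (a). So $\Theta$ is parallel, and it commutes with $\Delta$ because the Ricci tensor is scalar.

**(iv) The endpoint $\gamma=0$.** The proofs in Section 5 remain valid for $\gamma=0$. Cheng observed that spectral truncations do not converge from $H^{s-1}$ to $H^{s+1}$. Proposition 5.2 extends this obstruction to all networks (2.2), uniformly in depth and cutoff.

**(v) Scope.** The approximants belong to the original architecture, so they are exactly gauge-equivariant (Cheng, 2026, Proposition 3.2). Their gates depend on the metric. The construction gives no bound on the size of the multipliers or on the derivatives of the gates, and we make no claim about training.

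## 7. Conclusion

We determined the best Sobolev approximation error of deep GINO for the Hodge resolvent on every closed manifold of dimension at least two. The truncation bias of the one-layer theorem improves by the factor $L^{-\gamma/d}$, and by no more. The improvement is available from a finite critical cutoff onward, requires neither extra channels nor nonlinearities, and disappears when the gates are constant. It remains open whether the same rate can be reached with polynomially bounded parameters.
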